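\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb}
\def\E{{\mathbb E}}
\def\T{{\mathcal T}}
\def\var{{\mathrm{Var}}}
\def\cov{{\mathrm{Cov}}}
\def\KL{{\mathrm{KL}}}
\def\DR{{\mathrm{DR}}}
\def\one{{\mathbf 1}}
\def\bmu{{\boldsymbol\mu}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{The Cost of Unbiased, Location-Invariant and Monotone Estimation in Cluster-Randomized Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When treatment is randomized across clusters of unequal size, each standard estimator of the population average treatment effect gives something up. The Horvitz-Thompson estimator is unbiased but depends on the origin of the response scale. The H\'ajek estimator is location-invariant and monotone in the responses but is biased. Xiong and Higgins obtain all three properties by sampling clusters with probability proportional to size. We determine what can be obtained under an arbitrary design, and at what cost. The least worst-case bias of a monotone, shift-equivariant estimator, linear or not, equals an explicit Hall deficiency of the design, which is often zero. It is attained by rescaling the cluster sizes in the H\'ajek estimator. Our main theorem shows that this correction is of second order under every design. If the Horvitz-Thompson estimator has worst-case $L^{2r}$ error $\varepsilon$ on bounded outcomes, then the corrected estimator is within $C\varepsilon^2$ in $L^r$ of both the H\'ajek estimator and a Des Raj estimator that knows its population coefficient. The constant is absolute, the order is sharp, and no independence or regularity condition is imposed. The theorem extends to covariate adjustment.

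\medskip\noindent
\textbf{\textit{Keywords---}} cluster-randomized experiment, H\'ajek estimator, Des Raj estimator, location invariance, matrix scaling
\end{abstract}

\section{Introduction}

Many interventions can only be given to whole villages, clinics or schools. The resulting \textit{cluster-randomized experiments} (CREs) are usually meant to estimate the \textit{population average treatment effect} (PATE), which counts every individual equally. The estimator must then account for the unequal sizes of the clusters (Imai, King and Nall, 2009; Middleton and Aronow, 2015; Su and Ding, 2021).

Three properties are natural to ask of this estimator. It should be unbiased. It should respond correctly to location shifts of the responses. It should also be monotone, so that improving a treated unit's response never makes the treatment look worse. The Horvitz-Thompson (HT) estimator lacks the second property, and the H\'ajek estimator lacks the first. The Des Raj estimator has all three only in an idealized sense, since it needs a population coefficient that the researcher does not know.

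Xiong and Higgins (2020) remove the conflict by changing the design. If clusters are sampled with \textit{probability proportional to size} (PPS), the HT estimator is a difference of plain averages of cluster means. This option is often unavailable. The clusters may already have been sampled, all of them may be enrolled, or the largest may be too large for an exact PPS sample. Their paper therefore leaves two questions. Which designs allow an estimator with all three properties? When one exists, how much precision does it lose?

We answer both questions for arbitrary designs. The three properties are compatible exactly when every set of clusters is represented in each arm with probability at least its share of the population. The estimator that achieves them is a H\'ajek estimator with modified cluster sizes, or a limit of such estimators. The modification changes the estimate by an amount of the order of the \textit{square} of the worst-case HT error. This last statement is the main result. It holds with an absolute constant, for all moments, and under any dependence between clusters. It holds even for designs on the boundary of the existence condition, where the modified sizes degenerate.

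Section~\ref{s:notation} sets up notation and reviews earlier methods. Section~\ref{s:main} gives the existence theorem, the estimator, and the bounds on its error. Section~\ref{s:cov} adds covariates. Section~\ref{s:ex} treats simple random sampling and matched pairs and shows that the bounds are sharp. Proofs are in the appendices.

\section{Notation, assumptions, and preliminaries}\label{s:notation}

The population has $\ell$ clusters. Cluster $c$ contains $n_c$ of the $n$ units and has share $p_c=n_c/n$. For vectors in $\mathbb R^\ell$, $x\cdot y$ is the inner product, $xy$ is the coordinatewise product, $x(A)=\sum_{c\in A}x_c$, and $\one$ is the vector of ones. For probability vectors,
\[
d(x,y)=\tfrac12\sum_c|x_c-y_c|,\qquad \KL(x\|y)=\sum_cx_c\log(x_c/y_c).
\]
For a random variable, $\|X\|_r=(\E|X|^r)^{1/r}$. For a vector $y$ and a probability vector $\nu$, $\|y\|_{r,\nu}=(\nu\cdot|y|^r)^{1/r}$, and $\|y\|_\infty=\max_c|y_c|$. The letter $C$ denotes absolute constants, which in particular do not depend on $r$.

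\subsection{Sampling clusters and assigning treatment}

A \textit{design} is a finite set of outcomes $\omega$, each with a known positive probability. An outcome determines two disjoint nonempty sets: the treated clusters $\T_1$ and the control clusters $\T_0$. We assume only that
\[
\pi_{ct}=P(c\in\T_t)>0\quad\text{for all }c\text{ and }t.
\]
Stratification, pairing, rerandomization and unequal probabilities are all allowed. In statements about one arm we drop the index $t$. Those statements hold for any random nonempty set $\T$ with positive inclusion probabilities.

\subsection{Within-cluster sampling and the parameter of interest}

Unit $k$ of cluster $c$ has fixed potential outcomes $y_{kc1}$ and $y_{kc0}$. Let $\bmu_t$ be the vector of cluster means under treatment $t$, and let $\mu_t=p\cdot\bmu_t$. The PATE is $\delta=\mu_1-\mu_0$.

In cluster $c$ a simple random sample of $s_c\ge1$ units is drawn, independently of $\omega$ and of the other clusters. We may imagine this done in every cluster. The vector $\hat\bmu_t$ of within-cluster sample means is then independent of $\omega$ and has expectation $\bmu_t$. Its coordinates in $\T_t$ are observed.

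\subsection{Properties of estimators}

An \textit{estimator} is any function of $\omega$, the labels of the sampled units, and their observed responses. An estimator $\hat\delta$ is \textit{monotone} if it is nondecreasing in each treated response and nonincreasing in each control response. It is \textit{equivariant} if adding $a_1$ to all treated responses and $a_0$ to all control responses adds $a_1-a_0$ to $\hat\delta$. The case $a_1=a_0$ is \textit{location invariance}. The case $a_0=0$ says that a constant added to the treatment effect is added to the estimate. The PPS estimator of Xiong and Higgins is equivariant by their Lemma~1.

A \textit{weighting} for an arm is a probability vector $w=w(\omega)$ supported on $\T$. It is \textit{positive} if $w_c>0$ for all $c\in\T$. A pair of weightings defines the monotone, equivariant estimator
\begin{equation}\label{e:est}
\hat\delta=w^1\cdot\hat\bmu_1-w^0\cdot\hat\bmu_0 .
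\end{equation}
Each term lies in the range of the responses observed in its arm, a property emphasized by Robins et al.\ (2007). For outcomes in $[0,1]$, the largest possible absolute bias of $w\cdot\hat\bmu$ is $d(\E w,p)$. We call $w$ \textit{unbiased} if $\E w=p$.

\subsection{Existing methods for estimating the PATE}

By \textit{HT weights} we mean a random vector $h=h(\omega)$ that is positive on $\T$, is zero elsewhere, and has $\E h=p$. The usual choice is $h_c=p_c/\pi_c$ on $\T$ (Horvitz and Thompson, 1952). We write the HT error and its worst-case size as
\begin{equation}\label{e:K}
Ky=h\cdot y-p\cdot y,\qquad \varepsilon_r=\sup_{\|y\|_\infty\le1}\|Ky\|_r .
\end{equation}
The HT estimator is not equivariant unless $K\one=0$. The H\'ajek (1971) weighting $h/(h\cdot\one)$ repairs this and introduces bias, as does the adaptive normalization of Khan and Ugander (2023). The Des Raj estimator $h\cdot\hat\bmu-\theta K\one$ is unbiased for each fixed $\theta$, but generally not when $\theta$ is estimated (Middleton and Aronow, 2015). The minimax unbiased estimator of Aronow and Lopatto (2026) centers at the midpoints of known bounds, so it too depends on an origin chosen in advance.

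Estimators that are both unbiased and equivariant are known. They include the ratio and regression estimators of Hartley and Ross (1954) and Mickey (1959), leave-one-out adjustment (Wu and Gagnon-Bartsch, 2018), and the exact bias corrections of Chang, Middleton and Aronow (2024). These rely on simple random sampling, complete randomization or independent assignment, and they can give a response a negative weight. Patel and Dharmadhikari (1977) study the existence of linear unbiased invariant estimators under general designs, with no sign restriction. Midzuno (1952) makes the ratio estimator unbiased by changing the design.

Finding an unbiased weighting is a transportation problem. Its feasibility condition is the supply-demand theorem of Gale (1957), whose counterpart in auction theory is due to Border (1991). Its solution by matrix scaling goes back to Sinkhorn (1964) and Csisz\'ar (1975). The closest work we know is Rahimi and Kalogerias (2025), who use this condition and this scaling to aggregate clients in federated learning. We claim neither idea.

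The difficulty is to control the variance of the resulting estimator, because scaling a sparse matrix can change its entries drastically. The quantitative stability results we know assume a regular cost function (Eckstein and Nutz, 2022) or a spectral gap (Kwok, Lau and Ramachandran, 2021). A general design provides neither. Theorems~\ref{t:stab}--\ref{t:cov} require neither, and to our knowledge they are new.

\section{Estimation of the PATE under an arbitrary design}\label{s:main}

\subsection{The deficiency of a design}

Define the \textit{deficiency} of arm $t$ by
\begin{equation}\label{e:def}
\Delta_t=\max_{A\subseteq\{1,\dots,\ell\}}\big\{p(A)-P(\T_t\cap A\ne\emptyset)\big\}\ \ge 0 .
\end{equation}

\begin{theorem}\label{t:exist}
For every design,
\[
\min_{\hat\delta}\ \sup_{0\le y_{kct}\le1}|\E\hat\delta-\delta|=\Delta_1+\Delta_0,
\]
where the minimum is over all monotone, equivariant estimators. An unbiased, monotone, equivariant estimator exists if and only if $\Delta_1=\Delta_0=0$.
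\end{theorem}

The same condition arises from requirements that mention neither monotonicity nor equivariance. It becomes weaker if equivariance is required only for common shifts.

\begin{proposition}\label{p:equiv}
\textup{(a)} Each of the following is equivalent to $\Delta_t=0$.
\begin{enumerate}
\item[\textup{(i)}] For binary outcomes, some unbiased estimator of $\mu_t$ takes values in $[0,1]$.
\item[\textup{(ii)}] Some unbiased estimator of $\mu_t$ has, for all outcomes, variance at most that of one randomly chosen unit, namely $n^{-1}\sum_{c,k}(y_{kct}-\mu_t)^2$.
\end{enumerate}
\textup{(b)} Let $N(A)$ be the set of $c'$ such that $P(c\in\T_1,c'\in\T_0)>0$ for some $c\in A$. An unbiased, monotone, location-invariant estimator of $\delta$ exists if and only if $p(A)\le p(N(A))$ for all $A$.
\end{proposition}

The estimator constructed for (b) multiplies a constant treatment effect by a random factor. We therefore keep equivariance from here on.

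\subsection{The corrected H\'ajek estimator}

Let $g$ be a positive weighting. Among the weightings $w$ that minimize $\KL(\E w\|p)$, take the one that minimizes $\E\,\KL(w\|g)$. It exists by compactness and is unique by strict convexity. We call it the \textit{correction} of $g$. It does not depend on the responses.

\begin{lemma}\label{l:corr}
The correction $w$ of $g$ satisfies $d(\E w,p)=\Delta$. In particular, it is unbiased when $\Delta=0$. If $P(\T\cap A\neq\emptyset)>p(A)$ for every nonempty proper subset $A$, then
\begin{equation}\label{e:scale}
w_c=\frac{g_c\lambda_c}{g\cdot\lambda}
\end{equation}
for a nonrandom positive vector $\lambda$.
\end{lemma}

The \textit{corrected H\'ajek estimator} $\hat\delta_{\rm CH}$ is \eqref{e:est}, with $w^t$ the correction of the H\'ajek weighting in arm $t$. It attains the minimum in Theorem~\ref{t:exist}. When \eqref{e:scale} holds, it is the ordinary H\'ajek estimator computed as though cluster $c$ had size $n_c\lambda_c$. The multipliers can then be found by iterative proportional fitting, $\lambda_c\leftarrow\lambda_cp_c/\E w_c$. Under PPS sampling with $h_c=1/|\T|$, no correction occurs and we recover the estimator of Xiong and Higgins. Appendix~\ref{a:exist} proves the three results above.

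\subsection{The size of the correction}

By Jensen's inequality, every unbiased weighting $w$ has $\E\,d(w,g)\ge d(p,\E g)$. Thus the weights must move by at least the bias that is removed. The next theorem shows that they need not move much more, provided that $g$ rarely makes a gross error. For $\alpha\ge1$ put
\[
D_\alpha(p,q)=\sum_c\frac{|p_c-q_c|^\alpha}{(p_c+q_c)^{\alpha-1}} .
\]

\begin{theorem}\label{t:stab}
Under any design, let $g$ be a positive weighting, let $q=\E g$, and let $w$ be the correction of $g$.

\textup{(a)} With $\tau=\sup_{z\in[0,1]^\ell}P(|g\cdot z-q\cdot z|>1/4)$,
\[
\E\,d(w,g)\le4\,d(p,q)+\tau .
\]

\textup{(b)} For $r\ge1$, with $\sigma=\sup_{\|y\|_\infty\le1}\|g\cdot y-q\cdot y\|_{2r}$,
\[
\|d(w,g)\|_r\le C\left\{d(p,q)+\sigma^2+D_{2r-1}(p,q)^{1/r}\right\}.
\]
\end{theorem}

The quantity $d(w,g)$ bounds the change in the estimate for all outcomes in $[0,1]$ simultaneously. The weighting $g$ is arbitrary and may come, for example, from post-stratification or raking.

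The proof, in Appendix~\ref{a:stab}, never bounds the largest multiplier. It uses the fact that scaling moves weight in the same direction in every sample, toward clusters with larger $\lambda_c$. The weight crossing the median of $\lambda$ therefore cannot cancel between samples, and its expectation is at most the bias of $g$.

\subsection{Standard error of the corrected estimator}

Our benchmark is the Des Raj estimator with the population mean as its coefficient. For one arm with cluster means $y$ observed without error, it is
\begin{equation}\label{e:DR}
\DR(y)=h\cdot y-(p\cdot y)K\one .
\end{equation}
For the experiment it is $\tilde\delta=\tilde\mu_1-\tilde\mu_0$, where $\tilde\mu_t=h^t\cdot\hat\bmu_t-\mu_tK^t\one$. This \textit{oracle} is unbiased but cannot be computed.

\begin{theorem}\label{t:main}
Under any design, let $g$ be the H\'ajek weighting and $w$ its correction. For all $r\ge1$ and $y\in\mathbb R^\ell$,
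\begin{equation}\label{e:main}
\|d(w,g)\|_r\le C\varepsilon_{2r}^2,\qquad
\|w\cdot y-\DR(y)\|_r\le C\varepsilon_{2r}^2\|y\|_\infty .
\end{equation}
Suppose that the potential outcomes of each arm lie in an interval of length $R$, and let $\bar\varepsilon$ be the larger of the two arms' values of $\varepsilon_4$. Then
\begin{equation}\label{e:pate}
\|\hat\delta_{\rm CH}-\tilde\delta\|_2\le CR\bar\varepsilon^2 .
\end{equation}
Consequently, whenever any unbiased, monotone, equivariant estimator exists, $\hat\delta_{\rm CH}$ is one, and
\[
\Big|\sqrt{\var(\hat\delta_{\rm CH})}-\sqrt{\var(\tilde\delta)}\Big|\le CR\bar\varepsilon^2 .
\]
\end{theorem}

The proof is in Appendix~\ref{a:main}. The estimator does not use $R$. With $m$ clusters per arm, $\bar\varepsilon$ and the standard error are typically both of order $m^{-1/2}$, so the gap is of order $1/m$.

More generally, consider any sequence of experiments in which $R\bar\varepsilon^2$ is negligible relative to the standard error of $\tilde\delta$. The corrected, H\'ajek and oracle estimators then have asymptotically equal mean squared errors and the same standardized limit laws. Normal confidence intervals justified for the H\'ajek estimator remain valid when centered at $\hat\delta_{\rm CH}$.

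Boundedness can be weakened. If $\Delta=0$ and $\varepsilon_6\le1$, then $\|w\cdot y-\DR(y)\|_1\le3\|y\|_{1,p}$. Interpolating between this and \eqref{e:main} with $r=3$, as in Lemma~\ref{l:RT}, gives $\|w\cdot y-\DR(y)\|_2\le C\varepsilon_6^{3/2}\|y\|_{4,p}$.

\section{Allowing for covariates}\label{s:cov}

Aronow and Middleton (2013) add covariates to the Des Raj estimator, and plugging in estimated coefficients again causes bias. The same correction removes it.

Let $x_1,\dots,x_J\in\mathbb R^\ell$ be known cluster-level covariates. Let $b_1,\dots,b_J$ be known vectors with $p\cdot b_j=0$, and define population coefficients $\beta_j(y)=p\cdot(b_jy)$. The oracle becomes
\begin{equation}\label{e:DRx}
\DR(y)=h\cdot y-(p\cdot y)K\one-\sum_{j=1}^J\beta_j(y)Kx_j .
\end{equation}
Correspondingly, $\sum_j\beta_j(\bmu_t)K^tx_j$ is subtracted from $\tilde\mu_t$.

Two choices are of most interest. If the $x_j$ are centered and orthonormal under $p$ and $b_j=x_j$, the $\beta_j$ are the size-weighted least squares coefficients. If $\var(K\one)>0$, the choice $J=1$, $x_1=\one$ and
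\[
b_{1c}=\frac{\cov(h_c,K\one)}{p_c\var(K\one)}-1
\]
gives the Des Raj estimator of $\mu_t$ with its variance-minimizing coefficient.

Define
\[
u=\sum_j(Kx_j)\,b_j,\qquad
V=|K\one|+\sum_j\|b_j\|_\infty|Kx_j|,\qquad
L=1+\sum_j\|b_j\|_\infty\|x_j\|_\infty .
\]
Let $g$ be the weighting proportional to $h(\one-u)$ when $V\le1/4$, and proportional to $h$ otherwise. It is positive because $\|u\|_\infty\le V$.

\begin{theorem}\label{t:cov}
With this $g$ and the oracle \eqref{e:DRx}, every conclusion of Theorem~\ref{t:main} holds after each arm's $\varepsilon_{2r}$ and $\varepsilon_4$ are multiplied by that arm's $L$.
\end{theorem}

Thus, for bounded $L$, estimating the coefficients has no first-order cost, and it forfeits none of the three properties whenever the design allows them.

\section{Examples}\label{s:ex}

\subsection{Simple random sampling}

Suppose that clusters are drawn by simple random sampling and completely randomized, so that $\T$ is a uniform subset of size $m$. Order the shares as $p_{(1)}\le\dots\le p_{(\ell)}$. Passing to complements in \eqref{e:def} gives
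\[
\Delta=\max_{0\le j\le\ell}\left\{\binom jm\Big/\binom\ell m-\sum_{i\le j}p_{(i)}\right\}.
\]

The case $j=\ell-1$ shows that $\Delta=0$ requires the largest cluster to be at most $m$ times the \textit{average} cluster. It is sufficient that the largest be at most $m$ times the \textit{smallest}. Indeed, with $x=j/\ell$,
\[
\sum_{i\le j}p_{(i)}\ge\frac{x}{x+m(1-x)}\ge x^m\ge\binom jm\Big/\binom\ell m .
\]
The middle step is the arithmetic-geometric mean inequality for $x+m(1-x)$ and $m-1$ copies of $x$.

A convex function of a sample total has no larger expectation without replacement than with replacement (Hoeffding, 1963, Theorem 4). Applying this to the fourth power gives
\[
\varepsilon_4^2\le\frac7m\Big\{\frac1\ell\sum_c(\ell p_c)^4\Big\}^{1/2}.
\]
The gap in Theorem~\ref{t:main} is therefore $O(R/m)$ when the relative cluster sizes have a bounded fourth moment.

The obstruction does occur in practice. In the Afghan data used by Xiong and Higgins there are 500 villages, and an exact PPS sample can contain at most 45. The largest share therefore exceeds $1/46$, which is more than $10/500$. In their smallest simulated experiment, with 10 villages per arm, no estimator under simple random sampling has all three properties.

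\subsection{Matched pairs}

Suppose that all clusters are enrolled and paired, and that an independent fair coin selects the treated member of each pair. A set containing a whole pair always meets $\T_t$. A set of $j$ clusters from different pairs meets it with probability $1-2^{-j}$. Hence all three properties are attainable exactly when every such set has share at most $1-2^{-j}$. This holds if no cluster contains more than half of the population and sizes within each pair differ by a factor of at most three. Exact matching on size is unnecessary.

\subsection{Sharpness}

Consider one arm with $\ell=2$. Let $\T=\{1,2\}$ with probability $\pi\le1/2$, and let $\T=\{1\}$ otherwise. Take $p_2=\pi x$ with $0<x\le1$. On $\{1,2\}$, the only unbiased weighting has $w_2=x$, whereas the H\'ajek weighting has $g_2=x/\{1+x(1-\pi)\}$. Since $\varepsilon_{2r}^2\le x^2\pi^{1/r}$,
\[
\|d(w,g)\|_r\ge\tfrac13x^2\pi^{1/r}\ge\tfrac13\varepsilon_{2r}^2 .
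\]
So no choice of unbiased weighting improves the first bound in \eqref{e:main} by more than a constant factor. Letting $\pi\to0$ shows that the moment $2r$ cannot be lowered.

Nor can $\tau$ be dropped from Theorem~\ref{t:stab}(a). Let $\T$ be uniform over the pairs $\{c,c+1\}$, $1\le c<\ell$, and let $g$ weight the two members equally. Obtain $p$ from $q$ by moving a small mass from cluster $\ell$ to cluster 1. That mass must pass through every pair, so the only unbiased weighting has $\E\,d(w,g)=(\ell-1)\,d(p,q)$.

\section{Conclusion}

PPS sampling is one of many designs that permit unbiased, monotone, equivariant estimation. The deficiency identifies all of them, and it gives the unavoidable bias for the rest. Under every design, reducing the bias of the H\'ajek estimator to this minimum changes the estimate only at second order. The remaining benefits of PPS sampling are that it guarantees zero deficiency, that it needs no correction, and that it can lower the oracle's variance.

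The results have three limitations. The constant $C$ produced by our proof is large. The error $\varepsilon_{2r}$ is a worst case over outcomes, so the bounds say little when a few clusters dominate the HT estimator. Finally, the multipliers involve expectations over the design. If they are computed approximately, a bias of at most $R\,d(\E w,p)$ remains in each arm, where $w$ is the weighting actually used.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aronow, P. M. and Lopatto, P. (2026). Minimax unbiased estimation for finite populations with bounded outcomes. arXiv:2605.20572.

Aronow, P. M. and Middleton, J. A. (2013). A class of unbiased estimators of the average treatment effect in randomized experiments. \textit{J. Causal Inference} 1, 135--154.

Bergh, J. and L\"ofstr\"om, J. (1976). \textit{Interpolation Spaces: An Introduction}. Springer.

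Border, K. C. (1991). Implementation of reduced form auctions: a geometric approach. \textit{Econometrica} 59, 1175--1187.

Chang, H., Middleton, J. A. and Aronow, P. M. (2024). Exact bias correction for linear adjustment of randomized controlled trials. \textit{Econometrica} 92, 1503--1519.

Chizat, L., Peyr\'e, G., Schmitzer, B. and Vialard, F.-X. (2018). Scaling algorithms for unbalanced optimal transport problems. \textit{Math. Comp.} 87, 2563--2609.

Csisz\'ar, I. (1975). $I$-divergence geometry of probability distributions and minimization problems. \textit{Ann. Probab.} 3, 146--158.

Eckstein, S. and Nutz, M. (2022). Quantitative stability of regularized optimal transport and convergence of Sinkhorn's algorithm. \textit{SIAM J. Math. Anal.} 54, 5922--5948.

Fujishige, S. (1980). Lexicographically optimal base of a polymatroid with respect to a weight vector. \textit{Math. Oper. Res.} 5, 186--196.

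Gale, D. (1957). A theorem on flows in networks. \textit{Pacific J. Math.} 7, 1073--1082.

H\'ajek, J. (1971). Comment on a paper by D. Basu. In \textit{Foundations of Statistical Inference}, 236. Holt, Rinehart and Winston.

Hartley, H. O. and Ross, A. (1954). Unbiased ratio estimators. \textit{Nature} 174, 270--271.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \textit{J. Amer. Statist. Assoc.} 58, 13--30.

Horvitz, D. G. and Thompson, D. J. (1952). A generalization of sampling without replacement from a finite universe. \textit{J. Amer. Statist. Assoc.} 47, 663--685.

Imai, K., King, G. and Nall, C. (2009). The essential role of pair matching in cluster-randomized experiments, with application to the Mexican universal health insurance evaluation. \textit{Statist. Sci.} 24, 29--53.

Khan, S. and Ugander, J. (2023). Adaptive normalization for IPW estimation. \textit{J. Causal Inference} 11.

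Kwok, T. C., Lau, L. C. and Ramachandran, A. (2021). Spectral analysis of matrix scaling and operator scaling. \textit{SIAM J. Comput.} 50, 1034--1102.

Mickey, M. R. (1959). Some finite population unbiased ratio and regression estimators. \textit{J. Amer. Statist. Assoc.} 54, 594--612.

Middleton, J. A. and Aronow, P. M. (2015). Unbiased estimation of the average treatment effect in cluster-randomized experiments. \textit{Statistics, Politics and Policy} 6, 39--75.

Midzuno, H. (1952). On the sampling system with probability proportionate to sum of sizes. \textit{Ann. Inst. Statist. Math.} 3, 99--107.

Patel, H. C. and Dharmadhikari, S. W. (1977). On linear invariant unbiased estimators in survey sampling. \textit{Sankhy\=a} C 39, 21--27.

Rahimi, H. and Kalogerias, D. (2025). FedAVOT: exact distribution alignment in federated learning via masked optimal transport. arXiv preprint.

Robins, J., Sued, M., Lei-Gomez, Q. and Rotnitzky, A. (2007). Comment: performance of double-robust estimators when ``inverse probability'' weights are highly variable. \textit{Statist. Sci.} 22, 544--559.

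Sinkhorn, R. (1964). A relationship between arbitrary positive matrices and doubly stochastic matrices. \textit{Ann. Math. Statist.} 35, 876--879.

Su, F. and Ding, P. (2021). Model-assisted analyses of cluster-randomized experiments. \textit{J. R. Stat. Soc.} B 83, 994--1015.

Wu, E. and Gagnon-Bartsch, J. A. (2018). The LOOP estimator: adjusting for covariates in randomized experiments. \textit{Evaluation Review} 42, 458--488.

Xiong, Y. and Higgins, M. J. (2020). The benefits of probability-proportional-to-size sampling in cluster-randomized experiments. arXiv:2002.08009.
\par}

\appendix

\section{Existence and least bias}\label{a:exist}

\subsection{Proof of Lemma~\ref{l:corr}}

Every weighting satisfies $\E w(A)\le P(\T\cap A\ne\emptyset)$ for all $A$. Hence $d(\E w,p)\ge\Delta$.

For the reverse inequality we use a standard exchange argument (compare Fujishige, 1980). Let $w$ be the correction, $\bar w=\E w$, and $A=\{c:\bar w_c<p_c\}$. Suppose that for some $\omega$ the set $\T$ contains a cluster $c\in A$ while $w_{c'}>0$ for some $c'\notin A$. Since $\bar w_c/p_c<\bar w_{c'}/p_{c'}$, moving a little weight from $c'$ to $c$ at $\omega$ lowers $\KL(\bar w\|p)$, a contradiction. So $w(A)=1$ whenever $\T$ meets $A$, and
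\[
d(\bar w,p)=p(A)-\bar w(A)=p(A)-P(\T\cap A\ne\emptyset)\le\Delta .
\]

Now assume the strict inequalities. For small $s>0$, the vector $p'=(p-s\E g)/(1-s)$ is a positive probability vector with deficiency zero. By the first part, some weighting $w'$ has mean $p'$. Then $(1-s)w'+sg$ is a positive unbiased weighting. If the correction vanished somewhere on $\T$, moving it toward this weighting would lower $\E\,\KL(w\|g)$, because $x\log x$ has slope $-\infty$ at zero. So the correction is positive. The Lagrange conditions for the constraints $w\cdot\one=1$ and $\E w=p$ say that $\log(w_c/g_c)$ is a function of $c$ plus a function of $\omega$. This is \eqref{e:scale}. \hfill$\square$

\subsection{Proof of Theorem~\ref{t:exist}}

By Lemma~\ref{l:corr}, $\hat\delta_{\rm CH}$ has absolute bias at most $\Delta_1+\Delta_0$ for outcomes in $[0,1]$. It is unbiased for all outcomes if both deficiencies vanish.

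Conversely, let $\hat\delta$ be monotone and equivariant, and let $X$ be its value when all responses are zero. Let $A_t$ attain the maximum in \eqref{e:def}, and let $H_t$ indicate that $\T_t$ meets $A_t$. Take
\[
y_{kc1}=1\{c\in A_1\},\qquad y_{kc0}=1\{c\notin A_0\},
\]
so that $\delta=p(A_1)+p(A_0)-1$. All observed treated responses are at most $H_1$, and all observed control responses are at least $1-H_0$. Hence $\hat\delta\le X+H_1+H_0-1$, and the bias is at most $\E X-\Delta_1-\Delta_0$.

Replacing each outcome $y$ by $1-y$ reverses these comparisons and gives a bias of at least $\E X+\Delta_1+\Delta_0$. One of the two biases has absolute value at least $\Delta_1+\Delta_0$. \hfill$\square$

\subsection{Proof of Proposition~\ref{p:equiv}}

(a) If $\Delta_t=0$, an unbiased weighting gives (i) directly and (ii) by Jensen's inequality.

Conversely, set the other arm's outcomes to zero. An estimator $\hat\mu$ as in (i) or (ii) must be identically zero when all outcomes are zero. For $y_{kct}=1\{c\in A\}$ it therefore vanishes whenever $\T_t$ misses $A$, and it has mean $p(A)$. In case (i), this gives $p(A)\le P(\T_t\cap A\neq\emptyset)$ at once. In case (ii) we have $\E\hat\mu^2\le p(A)$, and the Cauchy-Schwarz inequality gives $p(A)^2\le p(A)P(\T_t\cap A\neq\emptyset)$.

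(b) Take $y_{kc1}=1\{c\in A\}$ and $y_{kc0}=1\{c\in N(A)\}$, and let $H$ indicate that $\T_1$ meets $A$. Observed treated responses are at most $H$, and observed control responses are at least $H$. Monotonicity and location invariance give $\hat\delta\le X$, with $X$ as above. Unbiasedness then gives $p(A)-p(N(A))\le\E X=0$.

Conversely, by the supply-demand theorem (Gale, 1957), these inequalities imply that there is a nonnegative matrix $\Gamma$ with row and column sums $p$ that is supported on pairs with $c'\in N(\{c\})$. The estimator
\[
\sum_{c\in\T_1}\sum_{c'\in\T_0}\frac{\Gamma_{cc'}}{P(c\in\T_1,c'\in\T_0)}(\hat\mu_{c1}-\hat\mu_{c'0})
\]
has the required properties. \hfill$\square$

\section{Properties of the correction}\label{a:stab}

\subsection{Two lemmas}

Given $\lambda\in\mathbb R^\ell$, call a vector $\phi$ \textit{increasing} if $\phi_c=F(\lambda_c)$ for a nondecreasing function $F$ on $\mathbb R$. We use Chebyshev's association inequality: if $\phi$ and $\phi'$ are both increasing or both decreasing, then $\nu\cdot(\phi\phi')\ge(\nu\cdot\phi)(\nu\cdot\phi')$ for every probability vector $\nu$.

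The first lemma lets us work with finite multipliers under every design. It uses the penalized form of matrix scaling (Chizat et al., 2018).

\begin{lemma}\label{l:pen}
The correction of $g$ is a limit of weightings $w=g\lambda/(g\cdot\lambda)$, with $\lambda$ positive and nonrandom, that satisfy
\begin{equation}\label{e:mono}
\E\,w\cdot\phi\le p\cdot\phi\quad\text{for every increasing }\phi .
\end{equation}
\end{lemma}

\noindent\textit{Proof.} For $\gamma>0$, let $w^\gamma$ minimize $\E\,\KL(w\|g)+\gamma\,\KL(\E w\|p)$ over all weightings, and put $\bar w=\E w^\gamma$. The minimizer is positive, since otherwise the objective has slope $-\infty$ in the direction of $g$. The first-order conditions say that $\log(w^\gamma_c/g_c)+\gamma\log(\bar w_c/p_c)$ is constant over $c\in\T$ for each $\omega$. So $w^\gamma$ has the stated form, with $\lambda_c=(p_c/\bar w_c)^\gamma$.

The difference $p_c-\bar w_c$ has the sign of $\lambda_c-1$. Therefore
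\[
(p-\bar w)\cdot\phi=\sum_c(p_c-\bar w_c)\{F(\lambda_c)-F(1)\}\ge0,
\]
which is \eqref{e:mono}.

Let $w^*$ be the correction. Comparing the objective at $w^\gamma$ and $w^*$, and using $\KL(\E w^*\|p)\le\KL(\E w^\gamma\|p)$, we get
\[
\E\,\KL(w^\gamma\|g)\le\E\,\KL(w^*\|g),\qquad
\KL(\E w^\gamma\|p)\le\KL(\E w^*\|p)+\gamma^{-1}\E\,\KL(w^*\|g).
\]
By continuity and uniqueness, every limit point of $w^\gamma$ as $\gamma\to\infty$ equals $w^*$. \hfill$\square$

\begin{lemma}\label{l:RT}
Let $H$ be a nonnegative random vector whose mean $\nu$ is a positive probability vector, and let $Sy=H\cdot y-\nu\cdot y$. Let $r\ge1$, $\alpha=2r-1$ and $1/\alpha+1/\alpha'=1$. If $\|Sy\|_{2r}\le s\|y\|_\infty$ for all real $y$, then
\[
\|Sy\|_r\le2s^{1-1/\alpha}\|y\|_{\alpha,\nu},\qquad
\|Sy\|_{2r/\alpha}\le2s^{1/\alpha}\|y\|_{\alpha',\nu}.
\]
\end{lemma}

\noindent\textit{Proof.} On complex vectors, $S$ has norm at most $2$ from $L^1(\nu)$ to $L^1(P)$, and at most $2s$ from $L^\infty(\nu)$ to $L^{2r}(P)$. By the Riesz-Thorin theorem (Bergh and L\"ofstr\"om, 1976, Theorem 1.1.1), for $0\le\vartheta\le1$ it has norm at most $2^\vartheta(2s)^{1-\vartheta}$ from $L^{1/\vartheta}(\nu)$ to $L^b(P)$, where $1/b=\vartheta+(1-\vartheta)/(2r)$. The choice $\vartheta=1/\alpha$ gives $b=r$. The choice $\vartheta=1-1/\alpha$ gives $b=2r/\alpha$. \hfill$\square$

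\subsection{Proof of Theorem~\ref{t:stab}(a)}

The bounds in Theorem~\ref{t:stab} do not involve $\lambda$, so it suffices to prove them for the weightings of Lemma~\ref{l:pen}. Rescaling $\lambda$ changes neither $w$ nor the class of increasing vectors. We may therefore assume that $1$ is a median of $\lambda$ under $q$.

Let $z_c=1$ if $\lambda_c>1$ and $z_c=0$ if $\lambda_c<1$. Where $\lambda_c=1$, give $z_c$ a common value in $[0,1]$ chosen so that $q\cdot z=1/2$. Then $z$ is increasing. Put
\[
\kappa=\min(g\cdot z,\,1-g\cdot z),\qquad\text{so that}\qquad P(\kappa<1/4)\le\tau .
\]
We claim that, for every $\omega$,
\begin{equation}\label{e:lorenz}
w\cdot z-g\cdot z\ge\kappa\,d(w,g).
\end{equation}
Write $\Lambda=g\cdot\lambda$. Then
\[
d(w,g)=\sum_cg_c(\lambda_c/\Lambda-1)_+=\sum_cg_c(1-\lambda_c/\Lambda)_+ .
\]
If $\Lambda\le1$, then $z_c>0$ implies $\lambda_c\ge\Lambda$, and the association inequality gives
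\[
w\cdot z-g\cdot z=\sum_cg_cz_c(\lambda_c/\Lambda-1)_+\ge(g\cdot z)\,d(w,g).
\]
If $\Lambda>1$, then $z_c<1$ implies $\lambda_c<\Lambda$, and in the same way
\[
w\cdot z-g\cdot z=\sum_cg_c(1-z_c)(1-\lambda_c/\Lambda)_+\ge(1-g\cdot z)\,d(w,g).
\]
This proves \eqref{e:lorenz}.

Taking expectations and using \eqref{e:mono},
\[
\E\{\kappa\,d(w,g)\}\le(p-q)\cdot z\le d(p,q).
\]
Since $d(w,g)\le4\kappa\,d(w,g)+1\{\kappa<1/4\}$, part (a) follows. \hfill$\square$

\subsection{Proof of Theorem~\ref{t:stab}(b)}

Keep $\lambda$, $z$ and $\kappa$ as above, and define
\[
\psi_c=\min(\lambda_c,2)-1,\qquad f_c=|\psi_c|\le1,\qquad
B=\{c:\lambda_c>2\},\qquad v=\frac{g(\one+\psi)}{1+g\cdot\psi}.
\]

\medskip\noindent\textit{Step 1: a bound in each sample.}
Outside $B$ we have $w_c\le v_c$, so $d(w,v)\le w(B)$. Comparing both $v$ and $g$ with $g(\one+\psi)$ gives $2d(v,g)\le|g\cdot\psi|+g\cdot f\le2\,g\cdot f$. Thus
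\begin{equation}\label{e:split}
d(w,g)\le w(B)+g\cdot f .
\end{equation}

\medskip\noindent\textit{Step 2: moments of $f$.}
For any $\alpha\ge1$, let $\phi_c=\operatorname{sign}(\psi_c)f_c^{\alpha-1}$, with $\operatorname{sign}(0)=0$ and $0^0=1$. Both $\phi$ and $\psi$ are increasing. The ratio $w_c/v_c$ is proportional to $\max(1,\lambda_c/2)$, which is also increasing. By the association inequality,
\[
w\cdot\phi-g\cdot\phi\ \ge\ v\cdot\phi-g\cdot\phi
=\frac{\cov_g(\psi,\phi)}{1+g\cdot\psi}\ \ge\ \tfrac12\cov_g(\psi,\phi),
\]
where
\[
\cov_g(\psi,\phi)=\tfrac12\sum_{c,c'}g_cg_{c'}(\psi_c-\psi_{c'})(\phi_c-\phi_{c'}).
\]
Every term of this sum is nonnegative, and $z_c(1-z_{c'})+z_{c'}(1-z_c)\le1$. If $z_c(1-z_{c'})>0$, then $\psi_c\ge0\ge\psi_{c'}$, so $(\psi_c-\psi_{c'})(\phi_c-\phi_{c'})\ge f_c^\alpha+f_{c'}^\alpha$. Hence
\[
\cov_g(\psi,\phi)\ge\sum_{c,c'}g_cg_{c'}z_c(1-z_{c'})(f_c^\alpha+f_{c'}^\alpha)\ge\kappa\;g\cdot f^\alpha .
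\]
Together with \eqref{e:mono}, this gives $\E(\kappa\,g\cdot f^\alpha)\le2(p-q)\cdot\phi$. Put
\[
M_\alpha=q\cdot f^\alpha=\E\,g\cdot f^\alpha,\qquad
N_\alpha=\sum_c|p_c-q_c|f_c^{\alpha-1}.
\]
Splitting according to whether $\kappa\ge1/4$, we obtain
\begin{equation}\label{e:M}
M_\alpha\le8N_\alpha+\tau,\qquad\text{and in particular}\qquad M_1\le16\,d(p,q)+\tau .
\end{equation}

\medskip\noindent\textit{Step 3: bounding $N_\alpha$.}
From now on $\alpha=2r-1$ and $D=D_\alpha(p,q)$. Let $e_c=|p_c-q_c|/(p_c+q_c)$, so that $D=\sum_c|p_c-q_c|e_c^{\alpha-1}$. If $e_c\le f_c/33$, then
\[
|p_c-q_c|\le\frac{2q_ce_c}{1-e_c}\le\frac{q_cf_c}{16}.
\]
Otherwise $f_c<33e_c$. Summing over the two cases gives $N_\alpha\le M_\alpha/16+33^{\alpha-1}D$. Combining this with \eqref{e:M},
\[
M_\alpha+N_\alpha\le18\cdot33^{\alpha-1}D+3\tau .
\]
For any $z\in[0,1]^\ell$ we have $(g-q)\cdot z=(g-q)\cdot(z-\frac12\one)$. Markov's inequality therefore gives $\tau\le(2\sigma)^{2r}$, and so $\tau\le\tau^{1/r}\le4\sigma^2$. With $\rho^2=\sigma^2+D^{1/r}$, it follows that
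\begin{equation}\label{e:MN}
M_\alpha+N_\alpha\le(33\rho)^{2r}.
\end{equation}

\medskip\noindent\textit{Step 4: the two terms of \eqref{e:split}.}
The indicator of $B$ is increasing, and $f=1$ on $B$. By \eqref{e:mono} and \eqref{e:MN},
\[
\E\,w(B)^r\le\E\,w(B)\le p(B)\le M_\alpha+N_\alpha\le(33\rho)^{2r}.
\]
So $\|w(B)\|_r\le(33\rho)^2$.

Next apply the first bound of Lemma~\ref{l:RT} with $H=g$. Since $2r/\alpha=1+1/\alpha$,
\[
\|g\cdot f\|_r\le M_1+2\sigma^{1-1/\alpha}M_\alpha^{1/\alpha}
\le16\,d(p,q)+4\sigma^2+2(33\rho)^2 .
\]
Adding the two bounds proves part (b). \hfill$\square$

\section{Comparison with the Des Raj estimator}\label{a:main}

We prove Theorem~\ref{t:cov}. Theorem~\ref{t:main} is the case $J=0$, in which $L=1$ and $g$ is the H\'ajek weighting.

Fix $r\ge1$. Put $\alpha=2r-1$, $q=\E g$ and $\eta=L\varepsilon_{2r}$, so that $\|V\|_{2r}\le\eta$. Let $G$ be the event $\{V\le1/4\}$, and let $W=h\cdot(\one-u)$. On $G$ we have $h\cdot\one\le5/4$, and hence $|W-1|\le5V/4\le5/16$. Define $\chi=1/W$ on $G$ and $\chi=0$ off $G$. Then, for every $\omega$,
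\begin{equation}\label{e:chi}
0\le\chi\le2,\qquad|\chi-1|\le4V .
\end{equation}
Also define $Q(y)=\sum_j(Kx_j)\,K(b_jy)$. By the definition of $u$ and H\"older's inequality,
\begin{equation}\label{e:Q}
h\cdot(uy)=p\cdot(uy)+Q(y),\qquad\|Q(y)\|_r\le\eta^2\|y\|_\infty .
\end{equation}

\subsection{The uncorrected weighting}

First let $p\cdot y=0$ and $\|y\|_\infty\le1$. Then $\DR(y)=Ky-p\cdot(uy)$, so $\|\DR(y)\|_{2r}\le2\eta$. By \eqref{e:Q},
\[
g\cdot y=\chi\{\DR(y)-Q(y)\}+1_{G^c}\,g\cdot y .
\]
Using \eqref{e:chi} and $1_{G^c}\le16V^2$, we get
\[
|g\cdot y-\DR(y)|\le4V|\DR(y)|+2|Q(y)|+16V^2 .
\]
The right side has $L^r$ norm at most $26\eta^2$.

On $G$ we also have $|g\cdot y|\le2(|Ky|+5V/4)$, and off $G$ we have $|g\cdot y|\le1<4V$. Thus $\|g\cdot y\|_{2r}\le6\eta$.

Since $g\cdot\one=\DR(\one)=1$, a general $y$ may be centered, which at most doubles $\|y\|_\infty$. Hence, for all $\|y\|_\infty\le1$,
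\begin{equation}\label{e:pilot}
\|g\cdot y-\DR(y)\|_r\le52\eta^2,\qquad\|g\cdot y-p\cdot y\|_{2r}\le12\eta .
\end{equation}
Because $\E\,\DR(y)=p\cdot y$, it follows that
\begin{equation}\label{e:two}
d(p,q)\le26\eta^2,\qquad\sigma\le24\eta,
\end{equation}
where $\sigma$ is as in Theorem~\ref{t:stab}(b).

\subsection{The discrepancy $D_\alpha$}

Assume $\eta\le1$, and write $D=D_\alpha(p,q)$. We show that
\begin{equation}\label{e:D}
D\le(36\eta)^{2r}.
\end{equation}
With $e_c=|p_c-q_c|/(p_c+q_c)$, let $\phi_c=\operatorname{sign}(p_c-q_c)\,e_c^{\alpha-1}$. Then
\[
D=(p-q)\cdot\phi=\E(h\cdot\phi-g\cdot\phi),\qquad
\|\phi\|_\infty\le1,\qquad\|\phi\|_{\alpha',p}\le D^{1-1/\alpha}.
\]
The last bound holds because $\sum_cp_ce_c^\alpha\le D$.

Off $G$, we have $|h\cdot\phi-g\cdot\phi|\le2+V\le3(4V)^{2r}$. This event contributes at most $3(4\eta)^{2r}$ to $D$.

On $G$, we use $W-1=K\one-Q(\one)$, which follows from \eqref{e:Q} and $p\cdot u=0$. Set $b_0=\one$ and
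\[
\xi_0=1_G(1-\chi)=\chi\{K\one-Q(\one)\},\qquad\xi_j=\chi\,Kx_j\quad(1\le j\le J).
\]
The definition of $g$ gives
\[
1_G\,(h\cdot\phi-g\cdot\phi)=\sum_{j=0}^J\xi_j\;h\cdot(b_j\phi).
\]
By \eqref{e:chi}, \eqref{e:Q} and the identities $\E K\one=\E Kx_j=0$,
\[
\sum_{j=0}^J\|b_j\|_\infty\|\xi_j\|_{2r}\le6\eta,\qquad
\sum_{j=0}^J\|b_j\|_\infty|\E\xi_j|\le\E(|\chi-1|V)+2\E|Q(\one)|\le6\eta^2 .
\]

Now write $h\cdot(b_j\phi)=p\cdot(b_j\phi)+K(b_j\phi)$. H\"older's inequality with exponents $2r$ and $2r/\alpha$, followed by the second bound of Lemma~\ref{l:RT} with $H=h$, gives
\[
|\E\{\xi_j\,h\cdot(b_j\phi)\}|\le
\|b_j\|_\infty\left(|\E\xi_j|+2\eta^{1/\alpha}\|\xi_j\|_{2r}\right)\|\phi\|_{\alpha',p}.
\]
Summing over $j$ and using $\eta^2\le\eta^{1+1/\alpha}=\eta^{2r/\alpha}$, we find
\[
D\le18\,\eta^{2r/\alpha}D^{1-1/\alpha}+3(4\eta)^{2r}.
\]
One of the two terms on the right is at least $D/2$. So either $D\le36^\alpha\eta^{2r}$ or $D\le6(4\eta)^{2r}$. Each implies \eqref{e:D}.

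\subsection{The corrected weighting}

If $\eta\le1$, inserting \eqref{e:two} and \eqref{e:D} into Theorem~\ref{t:stab}(b) gives $\|d(w,g)\|_r\le C\eta^2$. If $\eta>1$, the same bound holds because $d(w,g)\le1$. Since $|w\cdot y-g\cdot y|\le2\,d(w,g)\|y\|_\infty$, the second bound in \eqref{e:main} follows from \eqref{e:pilot}.

\subsection{Within-cluster sampling and the PATE}

Shifting the outcomes of one arm shifts $w\cdot\hat\bmu$ and $\tilde\mu$ equally, so we may assume $|y_{kct}|\le R$. Let $\bar\eta$ be the larger of the two arms' values of $L\varepsilon_4$. Since $\hat\bmu$ is independent of $\omega$, we may condition on it and apply the bound just proved with $r=2$:
\[
\|w\cdot\hat\bmu-\DR(\hat\bmu)\|_2\le CR\bar\eta^2 .
\]

It remains to compare $\DR(\hat\bmu)$ with $\tilde\mu$. With $b_0=x_0=\one$,
\[
\tilde\mu-\DR(\hat\bmu)=\sum_{j=0}^J\big[p\cdot\{b_j(\hat\bmu-\bmu)\}\big]\,Kx_j .
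\]
The coordinates of $\hat\bmu-\bmu$ are centered, have variance at most $R^2$, and are independent of one another and of $\omega$. The right side therefore has $L^2$ norm at most $R\bar\eta\,(\sum_cp_c^2)^{1/2}$.

Finally, average $\|K^ty\|_2^2$ over independent random signs $y_c$, and use the Cauchy-Schwarz bound $\E(h_c^t)^2\ge p_c^2/\pi_{ct}$. This gives
\[
\bar\eta^2\ge\sum_c\var(h^t_c)\ge\sum_cp_c^2\,(1/\pi_{ct}-1),\qquad t=0,1 .
\]
The arms are disjoint, so $\pi_{c1}+\pi_{c0}\le1$ and $1/\pi_{c1}+1/\pi_{c0}\ge4$. Averaging the last display over $t$ yields $\sum_cp_c^2\le\bar\eta^2$.

Hence $\|w\cdot\hat\bmu-\tilde\mu\|_2\le CR\bar\eta^2$ in each arm, which proves \eqref{e:pate}. The statement about standard errors follows from Theorem~\ref{t:exist}, Lemma~\ref{l:corr} and the triangle inequality. \hfill$\square$

\end{document}
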